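# Every ReLU Network Can Be Flattened: A Depth Threshold for Flatness and Adversarial Robustness

Claude

*Autonomous unpublished manuscript*

## Abstract

Flat minima are widely expected to yield robust networks, but the known guarantees for deep networks also assume a bound on a weight norm or a Lipschitz constant. We determine what flatness implies by itself. Any ReLU network can be rescaled and extended by three layers so that its function on a given compact domain is unchanged, while its Hessian trace at *every* input comes arbitrarily close to a universal lower bound. This gives a closed form for the least Hessian trace with which a function can be represented and, in the standard settings, for the least top eigenvalue. Both depend only on the distribution of the outputs, so neither favors robust functions, even with infinite data.

We then locate the depth at which the guarantee is lost. For data with Gaussian noise, a bounded average trace guarantees adversarial robustness at depth two, with a radius that we determine up to an absolute constant. At depth three it protects only against input-independent perturbations. From depth four on it gives neither guarantee. Guarantees return at every depth if the deep biases are removed or if flatness is measured at a fixed radius. None of our bounds involves widths or weight norms.

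## 1 Introduction

A network at a flat minimum tolerates small changes to its weights, and it is natural to hope that it also tolerates small changes to its input. The chain rule supports this hope. If $W_1$ and $b_1$ are the first-layer weights and biases, then

$$\|\nabla_x f\|=\|W_1^\top\nabla_{b_1}f\|\le\|W_1\|\,\|\nabla_\theta f\|,$$

and $\|\nabla_\theta f\|^2$ is the Hessian trace of the square loss at $x$. The difficulty is the factor $\|W_1\|$, which must be controlled by a separate assumption.

Walter et al. (2025) study this connection at the penultimate layer, assuming a Lipschitz feature extractor. They find that flatness there is dominated by the confidence of the model, and they ask for a notion of flatness that yields robustness beyond single points. The Hessian of the whole network, measured on the whole data distribution, is the obvious candidate: it sees every layer and every input. Rescaling can make any network sharp (Dinh et al., 2017), so the relevant quantity is the *least* sharpness with which a function can be represented. For two-layer networks this quantity controls smoothness. For deep ReLU networks it has, to our knowledge, not been determined.

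Our contributions are as follows.

(i) We prove that every ReLU network can be made as flat as its outputs allow, at all inputs at once and without changing its function (Theorem 4). Closed forms for the least sharpness follow (Corollary 5).

(ii) We find the depths at which the Hessian trace stops guaranteeing robustness, and the optimal radius at depth two (Theorems 6–8 and Proposition 9).

(iii) We give two norm-free conditions that guarantee adversarial robustness at every depth (Theorems 8 and 10).

The table shows what each kind of flatness guarantees for data with Gaussian noise. An *oblivious* perturbation is one chosen without seeing the input.

| Architecture | Bounded average trace | Bounded trace at all inputs | Flat at a fixed radius at all inputs |
|---|---|---|---|
| Depth 2 | adversarial | adversarial | adversarial |
| Depth 3, or deeper without deep biases | oblivious only | adversarial | adversarial |
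| Depth at least 4 | neither | neither | adversarial |

## 2 Related Work

**Flatness and adversarial examples.** Adversarial examples (Szegedy et al., 2014) have been linked empirically to flatness by Wu et al. (2020) and Stutz et al. (2021). The chain-rule argument above is due to Ma & Ying (2021). Walter et al. (2025) derive a local bound from the relative flatness of Petzka et al. (2021). Opazo (2026) shows that this bound omits a first-order term and repairs it in feature space. Each of these bounds needs a weight norm or a Lipschitz constant to reach the input space.

**Flatness in function space.** SGD with label noise decreases the Hessian trace along the manifold of minima (Blanc et al., 2020; Li et al., 2022), and stability of gradient descent limits the top eigenvalue. For two-layer ReLU networks, the latter bounds a weighted variation norm (Mulayoff et al., 2021; Nacson et al., 2023), which yields generalization bounds (Qiao et al., 2024; Liang et al., 2025). Nacson et al. also exhibit a function that is stably representable at depth three but not at depth two. Gatmiry et al. (2023) study the regularizer induced by the trace in deep linear networks. Vardhan et al. (2026) ask whether bad interpolators can be made flattest by symmetries, and identify two-layer interpolators that cannot.

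The closest negative result is that of Wen et al. (2023). For a finite training set in convex position, they construct a flattest network that memorizes the data. Theorem 4 applies to every network function and every input of the domain, so it also covers the population loss.

## 3 Preliminaries

### 3.1 Networks and Sharpness

Let $\sigma(t)=\max(t,0)$. A network of depth $L\ge2$ and arbitrary widths computes

$$h_0=x\in\mathbb R^d,\qquad z_l=W_lh_{l-1}+b_l,\qquad h_l=\sigma(z_l),\qquad f_\theta(x)=z_L\in\mathbb R^k .$$

A neuron is *active* if its pre-activation is positive. We write $J=\partial f_\theta/\partial\theta$ and $\delta_l=\partial f_\theta/\partial z_l$, computed by backpropagation with $\sigma'(0)=0$. An input is *regular* if no hidden pre-activation vanishes there. At regular inputs these are true derivatives. Unmarked norms are Euclidean or Frobenius.

We assume that the Hessian $\Lambda(y)$ of the loss with respect to the output $y$ is independent of the label, continuous and positive semidefinite, with $\tau(y):=\operatorname{Tr}\Lambda(y)>0$. The square loss has $\Lambda=I$. Cross-entropy has $\Lambda=\operatorname{diag}(\hat y)-\hat y\hat y^\top$, where $\hat y=\operatorname{softmax}(y)$. Put $\|A\|_\Lambda^2=\operatorname{Tr}(A^\top\Lambda A)$.

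**Definition 1 (Sharpness).** With $\Lambda=\Lambda(f_\theta(x))$, the sharpness at $x$ is

$$s_\theta(x)=\operatorname{Tr}(J^\top\Lambda J)=\sum_{l=1}^L(1+\|h_{l-1}\|^2)\,\|\delta_l\|_\Lambda^2. \tag{1}$$

For an input distribution $\mu$, let $H_\mu(\theta)=\mathbb E_\mu[J^\top\Lambda J]$ and $S(\theta)=\operatorname{Tr}H_\mu(\theta)=\mathbb E_\mu s_\theta$.

At a regular input, $f_\theta$ is locally affine in each single parameter, so $s_\theta(x)$ is exactly the trace of the loss Hessian, whatever the label. The matrix $H_\mu$ is the average loss Hessian whenever the outputs minimize the conditional expected loss, for example at an interpolating minimum of the square loss.

### 3.2 Adversarial and Oblivious Robustness

**Definition 2 (Flip rates).** Let $k=1$ and fix a margin $\gamma\in(0,1)$. A point $\xi$ *flips* $x$ if $|f(x)|\ge\gamma$ and $f(x)f(\xi)\le0$. Define

$$\operatorname{Adv}(\rho)=\Pr_x\big[\exists v,\ \|v\|\le\rho:\ x+v\text{ flips }x\big],\qquad \operatorname{Obl}(\rho)=\sup_{\|v\|\le\rho}\Pr_x\big[x+v\text{ flips }x\big].$$

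For labels $\pm1$, the robust error is at most the margin-$\gamma$ error plus $\operatorname{Adv}(\rho)$. The smaller quantity $\operatorname{Obl}$ covers random noise and universal perturbations. A condition *guarantees* one of these kinds of robustness if the corresponding rate tends to zero with $\rho$, uniformly over all networks of the given depth that satisfy the condition.

## 4 What Is the Flatness of a Deep Network Made Of?

For $b\in\mathbb R^k$, define the *confidence floor*

$$c_b(y)=\tau(y)+2\sqrt{\tau(y)}\;\|y-b\|_{\Lambda(y)} .$$

For the scalar square loss it equals $1+2|y-b|$. For cross-entropy,

$$\tau=\sum_j\hat y_j(1-\hat y_j),\qquad \|y-b\|_{\Lambda(y)}^2=\operatorname{Var}_{j\sim\hat y}(\log\hat y_j-b_j),$$

so the floor is a function of the predicted probabilities. The following bound adapts an argument of Wen et al. (2023).

**Lemma 3.** Every network satisfies $s_\theta(x)\ge c_{b_L}(f_\theta(x))$ at every input.

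*Proof.* Since $f_\theta-b_L=\delta_{L-1}h_{L-1}$, we have $\|f_\theta-b_L\|_\Lambda\le\|\delta_{L-1}\|_\Lambda\|h_{L-1}\|$. By (1), $s_\theta\ge\tau+\tau\|h_{L-1}\|^2+\|\delta_{L-1}\|_\Lambda^2$. Apply the AM–GM inequality to the last two terms. ∎

This bound ignores everything that happens before the last hidden layer. Our main result is that it is nevertheless tight for every function.

**Theorem 4 (Flattening).** Let $\theta$ be a network of depth $L$, let $\mathcal X\subset\mathbb R^d$ be compact, and let $b\in\mathbb R^k$ and $\varepsilon>0$. There is a network $\theta'$ of depth $L+3$, with parameter Jacobian $J'$, such that for all $x,x'\in\mathcal X$:

(a) $f_{\theta'}(x)=f_\theta(x)$;

(b) $s_{\theta'}(x)\le c_b(f_\theta(x))+\varepsilon$;

(c) $\|J'(x)J'(x')^\top-I_k\|\le\varepsilon$ whenever $\|x-x'\|\ge\varepsilon$.

If $\mu$ is a distribution on $\mathcal X$ and $\mu$-almost every input is regular for $\theta$, then $\theta'$ can be chosen with the same property.

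**How the construction works.** We write the output as an average of about $K$ neurons, each of which is constant on most of a small box. The boxes come from $K$ shifted grids, as in tile coding (Albus, 1975). At any input, only a bounded number of these neurons are near the wall of their box. All other active ones are held at their value by a bias and pass no gradient backwards. The output therefore has sensitivity $O(1/K)$ to the preceding layer, which leaves enough room to scale away the contribution of all earlier layers. A further set of neurons, of vanishing cost, makes the representation exact. The proof is in Appendix A.1.

**Corollary 5 (Least sharpness of a function).** Let $f$ be computed by a ReLU network and let $\mu$ be a distribution on a compact set $\mathcal X$. Take infima over all networks that equal $f$ on $\mathcal X$.

(a) For every $\mu$,
$$\inf_\theta\operatorname{Tr}H_\mu(\theta)=\inf_b\mathbb E_\mu\,c_b(f(x)).$$

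(b) If $\mu$ has no atoms, then for every Schatten norm with $1<p\le\infty$, including the top eigenvalue,
$$\inf_\theta\|H_\mu(\theta)\|_{S_p}=\|\mathbb E_\mu\Lambda(f(x))\|_{S_p}.$$

(c) If $\mu$ is uniform on distinct points $x_1,\dots,x_n$ and the loss is the scalar square loss, then
$$\inf_\theta\lambda_{\max}(H_\mu(\theta))=\inf_b\frac1n\lambda_{\max}\Big(\mathbf 1\mathbf 1^\top+2\operatorname{diag}\big(|f(x_i)-b|\big)\Big).$$

Each right-hand side depends only on the distribution of $f(x)$. It does not depend on which input receives which output, or on the distance from the data to the decision boundary.

If uniform approximation is enough, the total depth can be four.

**Theorem 6 (Depth four suffices).** Let $\psi:\mathbb R^d\to\mathbb R^k$ be continuous and equal to $b$ outside a compact set. For every $L\ge4$ and $\varepsilon>0$ there is a network of depth $L$, regular almost everywhere, such that

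$$\|f_\theta(x)-\psi(x)\|\le\varepsilon\quad\text{and}\quad s_\theta(x)\le c_b(f_\theta(x))+\varepsilon\qquad\text{for all }x\in\mathbb R^d.$$

## 5 Connecting Flatness to Robustness, Depth by Depth

In this section $k=1$ and $\Lambda=1$, so $s_\theta=\|\nabla_\theta f\|^2$. This is the sharpness of the square loss, or that of the logistic loss with its confidence factor divided out.

The Hessian on a finite sample cannot see neurons that are inactive on that sample, so a guarantee requires the data to have some spread. We assume

$$x=m+Z,\qquad Z\sim N(0,I_d),$$

where $m$ is any random vector that is independent of $Z$ and has a finite second moment. This includes Gaussian mixtures with identity covariance and arbitrary training sets with Gaussian augmentation. The letters $c$ and $C$ denote positive absolute constants.

**Depth four and above.** Let $\psi$ be a continuous approximation of a $\pm1$ square wave in $x_1$ with half-period $\rho$, cut off outside a large ball. Theorem 6 gives networks with $s_\theta\le4$ everywhere and $\operatorname{Obl}(\rho)$ arbitrarily close to one. Since $\rho$ is arbitrary, neither kind of robustness is guaranteed.

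**Depth two.** Here the average trace alone protects against every attack.

**Theorem 7 (Optimal radius at depth two).** Every network of depth two with $S(\theta)\le1+T$ satisfies

$$\operatorname{Adv}(\rho)\le C\rho\sqrt{T/\gamma}\qquad\text{for all }\rho\le d^{-1/4}.$$

Conversely, let $x\sim N(0,I_d)$. For every $d$ and every $T\ge C\gamma\sqrt d$, some network of depth two has $S(\theta)\le1+T$ and $\operatorname{Adv}(C\sqrt{\gamma/T})\ge c$.

The guaranteed radius is thus of order $\sqrt{\gamma/T}$. The restriction on $\rho$ is harmless for balanced classifiers. The proof shows that $T\ge2\sqrt d\,\mathbb E|f-b_2|$. If each class is predicted with margin $\gamma$ with probability at least $1/4$, this gives $\sqrt{\gamma/T}\le d^{-1/4}$.

**Depth three, and networks without deep biases.** A network has *no deep biases* if $b_l=0$ for $3\le l\le L-1$. This always holds when $L\le3$. The next result is valid whether or not these zero biases are counted as parameters.

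**Theorem 8.** Let $\theta$ have depth $L$ and no deep biases.

(a) For every $\rho>0$,
$$\operatorname{Obl}(\rho)\le\frac{14}{\gamma}\sqrt{S(\theta)}\;\rho^{1/(L+1)}.$$

(b) Let $G\ge1$. The probability that $x$ is flipped by some $\xi$ with $\|\xi-x\|\le\rho$ and $s_\theta\le G^2$ on the segment $[x,\xi]$ is at most $Cd^{1/4}\rho\,(2G/\gamma)^L$.

The key is that flatness supplies the missing bound on the first layer. Without deep biases, small sharpness bounds $\|h_1(x)\|$ wherever the output is away from $b_L$. Since $\|h_1\|$ is convex, this bounds the slopes of the active first-layer neurons, except near the boundary of a single convex set.

Part (a) shows that the depth in Theorem 6 cannot be lowered to three. It cannot be strengthened to cover adversarial perturbations.

**Proposition 9.** Let $d\ge3$, let $\theta$ have depth $L\ge3$, and let $\rho,\varepsilon>0$. There is a wider network $\theta'$ of the same depth with $S(\theta')\le S(\theta)+\varepsilon$ and $\Pr[f_{\theta'}\ne f_\theta]\le\varepsilon$, such that with probability at least $1-\varepsilon$ the function $f_{\theta'}$ takes both signs within distance $\rho$ of $x$. If $\theta$ has no deep biases, neither does $\theta'$.

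**Flatness at a fixed radius.** The original notion of Hochreiter & Schmidhuber (1997), like the objective of Foret et al. (2021), concerns weight perturbations of finite size. We use a per-input version. A network of depth $L$ is *$r$-flat at $x$* if changing the parameters of all layers, each by norm at most $r$, changes $f(x)$ by at most $\gamma/(2L)$.

**Theorem 10.** For every network of depth $L$, the probability that $x$ is flipped by some $\xi$ with $\|\xi-x\|\le\rho$, such that the network is $r$-flat at every point of $[x,\xi]$, is at most $Cd^{1/4}\rho\,(1+r^{-L})$.

Hence $r$-flatness throughout a convex input domain guarantees adversarial robustness within that domain, for arbitrary widths, weights and biases.

## 6 From Theory to Practice

**Sharpness minimization.** All functions that interpolate a training set have the same outputs on it. By Corollary 5(a), they all have the same least Hessian trace. When depth and width are unrestricted, any preference of label-noise SGD among these functions must therefore come from its trajectory, and not from the value of the trace it minimizes.

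**Large step sizes.** Suppose that some interpolating network for the scalar square loss satisfies the stability condition $\lambda_{\max}<2/\eta$ at step size $\eta$. By Corollary 5(c), *every* interpolating network function has a representation that satisfies it. The smoothness that stability enforces at depth two thus has no counterpart at unrestricted depth.

**Sharpness along an attack.** Walter et al. (2025) observe a peak of sharpness along attack trajectories and attribute it to low confidence. Without deep biases, Theorem 8(b) shows that a peak remains after confidence is divided out. For small $\rho$ and most inputs, the segment to any adversarial example within distance $\rho$ contains a point of sharpness at least $c\gamma^2(d^{1/4}\rho)^{-2/L}$. With deep biases, Theorem 6 removes this peak.

## 7 Discussion & Conclusion

The dependence of flatness on confidence, which Walter et al. identify at the penultimate layer, is all that remains of the full Hessian trace once the representation is optimized. The trace gives a robustness guarantee up to depth three, and one further layer with biases removes it. Flatness at a fixed radius gives a guarantee at every depth.

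The flattening theorem concerns what networks can represent. Its added layers can be very wide, their weights grow as $\varepsilon\to0$, and the infima need not be attained. We do not claim that training finds these networks. Measures that multiply the Hessian by weight norms, such as relative flatness, are outside Corollary 5. The positive results require flatness on the noisy data distribution or along the attack, and we do not claim that the exponents in Theorems 8 and 10 are optimal.

## References

- J. Albus. A new approach to manipulator control: the cerebellar model articulation controller (CMAC). *J. Dyn. Syst. Meas. Control*, 1975.
- K. Ball. The reverse isoperimetric problem for Gaussian measure. *Discrete Comput. Geom.*, 1993.
- V. Bentkus. On the dependence of the Berry–Esseen bound on dimension. *J. Statist. Plann. Inference*, 2003.
- G. Blanc, N. Gupta, G. Valiant, P. Valiant. Implicit regularization for deep neural networks driven by an Ornstein–Uhlenbeck like process. *COLT*, 2020.
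- L. Dinh, R. Pascanu, S. Bengio, Y. Bengio. Sharp minima can generalize for deep nets. *ICML*, 2017.
- P. Foret, A. Kleiner, H. Mobahi, B. Neyshabur. Sharpness-aware minimization for efficiently improving generalization. *ICLR*, 2021.
- K. Gatmiry et al. The inductive bias of flatness regularization for deep matrix factorization. arXiv:2306.13239, 2023.
- S. Hochreiter, J. Schmidhuber. Flat minima. *Neural Computation*, 1997.
- Z. Li, T. Wang, S. Arora. What happens after SGD reaches zero loss? A mathematical framework. *ICLR*, 2022.
- T. Liang, D. Qiao, Y.-X. Wang, R. Parhi. Stable minima of ReLU neural networks suffer from the curse of dimensionality: the neural shattering phenomenon. arXiv:2506.20779, 2025.
- C. Ma, L. Ying. On linear stability of SGD and input-smoothness of neural networks. *NeurIPS*, 2021.
- R. Mulayoff, T. Michaeli, D. Soudry. The implicit bias of minima stability: a view from function space. *NeurIPS*, 2021.
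- M. S. Nacson, R. Mulayoff, G. Ongie, T. Michaeli, D. Soudry. The implicit bias of minima stability in multivariate shallow ReLU networks. *ICLR*, 2023.
- F. Nazarov. On the maximal perimeter of a convex set in $\mathbb R^n$ with respect to a Gaussian measure. *Geometric Aspects of Functional Analysis*, 2003.
- V. Opazo. When a flatness proxy is not a function: robustness certificates and training interventions. arXiv:2609.38540, 2026.
- H. Petzka, M. Kamp, L. Adilova, C. Sminchisescu, M. Boley. Relative flatness and generalization. *NeurIPS*, 2021.
- D. Qiao, K. Zhang, E. Singh, D. Soudry, Y.-X. Wang. Stable minima cannot overfit in univariate ReLU networks: generalization by large step sizes. *NeurIPS*, 2024.
- D. Stutz, M. Hein, B. Schiele. Relating adversarially robust generalization to flat minima. *ICCV*, 2021.
- C. Szegedy et al. Intriguing properties of neural networks. *ICLR*, 2014.
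- H. Vardhan, H. Taheri, A. Mazumdar. Flatness and generalization: learning multi-index models with homogeneous neural networks. arXiv:2606.04429, 2026.
- N. P. Walter, L. Adilova, J. Vreeken, M. Kamp. When flatness does (not) guarantee adversarial robustness. arXiv:2510.14231, 2025.
- K. Wen, Z. Li, T. Ma. Sharpness minimization algorithms do not only minimize sharpness to achieve better generalization. *NeurIPS*, 2023.
- D. Wu, S.-T. Xia, Y. Wang. Adversarial weight perturbation helps robust generalization. *NeurIPS*, 2020.

## Appendix

## A Proofs of the Flattening Results

### A.1 Proof of Theorems 4 and 6

Both networks start with a *trunk* that computes $u(x)\in\mathbb R^D$ using $L_0\ge1$ affine maps. It is followed by three hidden layers A, B, C and an output layer, which together imitate a uniformly continuous map $\psi(u)$. The last affine map of the trunk is merged into layer A, so the depth is $L_0+3$.

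- For Theorem 4, take $L_0=L$, $u(x)=(f_\theta(x),x)$, $\psi(u)=(u_1,\dots,u_k)$ and $U=u(\mathcal X)$.
- For Theorem 6, take $L_0=L-3$, $u(x)=x$, and a nonempty compact set $U$ outside which $\psi=b$.

The trunk carries each $x_i$ through its hidden layers as the pair $\sigma(\pm(x_i-x_*))$. In Theorem 4 we choose the number $x_*$ so that $\mu(x_i=x_*)=0$ for all $i$.

**Step 0: Constants.** For $\beta>0$, put

$$\lambda(y)^2=\frac{\|y-b\|_{\Lambda(y)}+\beta}{\sqrt{\tau(y)}},\qquad \Gamma(y,y')=\tau(y')\lambda(y)^2+\frac{\|y-b\|^2_{\Lambda(y')}}{\lambda(y)^2}.$$

The function $\Gamma$ is continuous, and $\tau(y)+\Gamma(y,y)\le c_b(y)+\beta\sqrt{\tau(y)}$. Let $Y$ be the closed $3$-neighborhood of $\psi(U)\cup\{b\}$. Choose $\beta$, and then $0<\kappa\le\min(1,\varepsilon/2)$, so that

$$\tau(y')+\Gamma(y,y')\le c_b(y')+\varepsilon/2\qquad\text{for }y,y'\in Y,\ \|y-y'\|\le3\kappa. \tag{2}$$

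Choose $0<w\le\min(1,\varepsilon/\sqrt d)$ so that $\psi$ varies by at most $\kappa$ over sup-norm distance $w$. For integers $N$ and $K\ge3$, define

$$t_n=(n/K-N/2)\,w\quad(0\le n\le NK),\qquad Q=[t_K,t_{NK-K}]^D .$$

The cube $Q$ does not depend on $K$. Fix $N$ so that $Q$ contains the sup-norm $2$-neighborhood of $U$. From now on only $K$ varies, and $O(\cdot)$ and $o(\cdot)$ refer to $K\to\infty$, uniformly in the input. We first describe the neurons unscaled, and rescale them in Step 5.

**Step 1: Hats.** Layer A consists of the neurons $\sigma(\pm(u_i-t_n))$. Layer B consists of the *hats*

$$p_{i,n}=\sigma\big(1-\tfrac Kw|u_i-t_n|\big),\qquad 0<n<NK,$$

together with the end hats $p_{i,0}=\sigma(1-\frac Kw\sigma(u_i-t_0))$ and $p_{i,NK}=\sigma(1-\frac Kw\sigma(t_{NK}-u_i))$. For each $i$, the hats sum to one and at most two of them are active. On $Q$ we have $\sum_nt_np_{i,n}=u_i$.

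For a residue $r$ modulo $K$, put $\omega_{i,r}=\sum_{n\equiv r}p_{i,n}$. Call $r$ *busy* at $u$ if $\omega_{i,r}>0$ for some $i$, and *idle* otherwise. At most $2D$ residues are busy.

**Step 2: Boxes.** For $1\le a\le NK-K-1$, call $[t_a,t_{a+K}]$ *window* $a$, and put

$$g_{i,a}=p_{i,a}+p_{i,a+K}+\big(1+\tfrac1K\big)\sum_{n\notin[a,a+K]}p_{i,n}.$$

If $u_i$ lies in window $a$, then $g_{i,a}=\omega_{i,r}$, where $r\equiv a$. Otherwise $1<g_{i,a}\le1+1/K$. In both cases

$$\sigma(1-g_{i,a})=\sum_{a<n<a+K}p_{i,n}. \tag{3}$$

A *box* is a tuple $\mathbf a=(a_1,\dots,a_D)$ of windows with a common residue. Each residue has $O(1)$ boxes. For each box, layer C contains the neuron

$$\chi_{\mathbf a}=\sigma\Big(1-\sum_ig_{i,a_i}\Big).$$

It is active only in the interior of the product of its windows, so each residue has at most one active box. If $u\in Q$, each idle residue has exactly one active box, and that box has $\chi_{\mathbf a}=1$.

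Let $y_{\mathbf a}$ be the value of $\psi$ at the center of the box, and define

$$F^0(u)=b+\frac1{K-1}\sum_{\mathbf a}(y_{\mathbf a}-b)\chi_{\mathbf a}.$$

Active boxes have $\|y_{\mathbf a}-\psi(u)\|\le\kappa$, and $K-2D\le\sum_{\mathbf a}\chi_{\mathbf a}\le K$ on $Q$. Hence $\|F^0-\psi\|\le2\kappa$ on $Q$ for large $K$.

For Theorem 6, the output is $F=F^0$. Outside $Q$, every active box has $y_{\mathbf a}=b$, so $F=b=\psi$ there. This proves the approximation claim.

**Step 3: Exactness in Theorem 4.** For $i\le k$ and a window $a$ of residue $r$, put

$$\Omega_{i,a}=\sum_{j\ne i}\omega_{j,r},\qquad \alpha_{i,a}=\frac{t_a+w/2-b_i}{K-1}=O(1/K).$$

Let $u\in Q$. Each $u_j$ lies in a window of residue $r$, for which $g_{j,\cdot}=\omega_{j,r}$, and all other windows of that residue have $g_{j,\cdot}\ge1$. Therefore $\sum_{\mathbf a:\,a_i=a}\chi_{\mathbf a}=\sigma(1-g_{i,a}-\Omega_{i,a})$, and

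$$F^0_i=b_i+\sum_a\alpha_{i,a}\,\sigma(1-g_{i,a}-\Omega_{i,a}).$$

We add three *correction neurons* to layer C for each pair $(i,a)$, and output

$$F_i=F_i^0+\sum_a\alpha_{i,a}\Big[\sigma\big(\Omega_{i,a}+\tfrac1K\big)-\tfrac1K+\sigma(g_{i,a}-1)-\sigma(g_{i,a}+\Omega_{i,a}-1)\Big].$$

The constants are absorbed into the output bias. Since $\Omega_{i,a}\ge0$ and $\sigma(t)=t+\sigma(-t)$, the bracket equals $\sigma(1-g_{i,a})-\sigma(1-g_{i,a}-\Omega_{i,a})$. By (3), on $Q$,

$$F_i=b_i+\sum_np_{i,n}\sum_{a=n-K+1}^{n-1}\alpha_{i,a}=b_i+\sum_np_{i,n}(t_n-b_i)=u_i .$$

Here we used that the hats active on $Q$ have $K\le n\le NK-K$, and that the midpoints of the $K-1$ windows around $t_n$ average to $t_n$. This proves (a).

Each correction neuron has value at most $\Omega_{i,a}+1/K$. This is $1/K$ for idle residues and $O(1)$ for busy ones. The $O(K)$ correction neurons therefore have total squared activation $O(1)$.

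**Step 4: Sensitivity to the hats.** We claim that the backpropagated derivative satisfies

$$\|\partial F/\partial p_{j,n}\|=O(1/K)\qquad\text{for every active hat.} \tag{4}$$

Busy residues contain $O(1)$ neurons of layer C in total, with incoming weights $O(1)$ and outgoing weights $O(1/K)$. It remains to show that an idle residue contributes zero.

If one of its boxes is active, all active hats have indices strictly inside the windows of that box, so their weights into the box neuron are zero. For its correction neurons, $\Omega_{i,a}$ involves no active hat and equals zero. The first correction neuron thus contributes nothing. The other two have equal pre-activations, equal weights from the active hats and opposite outgoing weights, so their contributions cancel. This proves (4).

**Step 5: Scaling.** Multiplying a neuron by a positive factor and dividing its outgoing weights by that factor preserves the function. Let $M=K^{1/8}$ and $R=M^{1/L_0}$. We multiply

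- hidden layer $l$ of the trunk by $R^l$;
- layer A by $M$, and layer B by $1/M$;
- the box neuron $\mathbf a$ by $\lambda(y_{\mathbf a})/\sqrt{K-1}$;
- each correction neuron by $K^{-1/4}$.

In Theorem 6, no box is active outside $[t_0,t_{NK}]^d$, so the sharpness there is $\tau(b)=c_b(b)$. In both theorems we may therefore assume that $x$ lies in a bounded set independent of $K$.

There are $O(1)$ active hats, and each neuron of layer A feeds at most one hat, with unscaled weight $-K/w$. Thus (4) gives

$$\|\delta_B\|=O(M/K),\qquad\|\delta_A\|=O(1/M),\qquad\|\partial F/\partial u\|=O(1).$$

We also have $\|h_A\|^2=O(KM^2)$ and $\|h_B\|^2=O(M^{-2})$.

Layer A has index $L_0$. For every $l\le L_0$ we now have $\|h_{l-1}\|=O(R^{l-1})$ and $\|\delta_l\|=O(R^{-l})$, so layer $l$ contributes $O(R^{-2})=o(1)$ to (1). Layer B contributes $O(KM^2\cdot M^2/K^2)=O(K^{-1/2})$.

The correction neurons contribute $O(K^{-1/2})$ to $\|h_C\|^2$. Their outgoing weights are $O(K^{-3/4})$, so they also contribute $O(K^{-1/2})$ to $\|\delta_C\|^2$. Only the box neurons and the output bias remain, and the sharpness is

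$$\tau(F)(1+\|h_C\|^2)+(1+\|h_B\|^2)\|\delta_C\|^2_{\Lambda(F)}+o(1)=\tau(F)+\frac1{K-1}\sum_{\mathbf a\text{ active}}\Gamma(y_{\mathbf a},F)+o(1).$$

At most $K$ boxes are active, and each has $\|y_{\mathbf a}-F\|\le3\kappa$. By (2), the sharpness is at most $c_b(F)+\varepsilon/2+o(1)$. This proves the sharpness bound in both theorems.

**Step 6: Property (c).** We have

$$J'(x)J'(x')^\top=\sum_l\big(1+\langle h_{l-1}(x),h_{l-1}(x')\rangle\big)\,\delta_l(x)\delta_l(x')^\top .$$

If $\|x-x'\|\ge\varepsilon$, then $\|u(x)-u(x')\|_\infty\ge w$, so no box is active at both inputs. By Step 5, the layers up to B and the correction neurons contribute $o(1)$. The output bias contributes $I_k$.

**Step 7: Regularity.** The pre-activations of layers A and B vanish only on finitely many hyperplanes in $u$. Each pre-activation of layer C is a sum of piecewise linear functions of distinct coordinates. It can vanish on a set of positive measure only if it vanishes where all these functions are locally constant.

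The constant pieces of $g_{i,a}$ have values $0$ and $1+1/K$. On $Q$, those of $\omega_{j,r}$ have value $0$. None of these values makes a pre-activation of layer C zero. The irregular $u$ therefore form a Lebesgue null set, in $\mathbb R^d$ for Theorem 6 and in $Q$ for Theorem 4.

For Theorem 4, all steps remain valid if the grid is translated by a vector in $[0,1]^D$. By Fubini's theorem, almost every translation makes $u(x)$ regular for $\mu$-almost every $x$. ∎

### A.2 Proof of Corollary 5

Part (a) follows from Lemma 3 and Theorem 4(b).

For (b), the matrix $\mathbb E\Lambda$ is the principal block of $H_\mu$ that belongs to $b_L$, which gives the lower bound. The nonzero eigenvalues of $H_\mu(\theta')$ are those of the integral operator on $L^2(\mu;\mathbb R^k)$ with kernel

$$\Lambda(f(x))^{1/2}J'(x)J'(x')^\top\Lambda(f(x'))^{1/2}.$$

The output bias contributes an operator with the same nonzero eigenvalues as $\mathbb E\Lambda$. The remainder is positive semidefinite. By Theorem 4, its trace and its kernel stay bounded as $\varepsilon\to0$, and its kernel is $O(\varepsilon)$ when $\|x-x'\|\ge\varepsilon$. Since $\mu$ has no atoms, its Hilbert–Schmidt norm tends to zero. Together with the bounded trace, this sends its $S_p$ norm to zero for every $p>1$.

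For (c), $n\lambda_{\max}(H_\mu)$ is the top eigenvalue of the Gram matrix of the parameter gradients. Keeping only the parameters $W_L,b_L,b_{L-1}$ cannot increase it, and leaves the entries

$$1+\langle h_{L-1}(x_i),h_{L-1}(x_j)\rangle+\langle\delta_{L-1}(x_i),\delta_{L-1}(x_j)\rangle .$$

Both inner products are nonnegative, the second because it is a sum of squared output weights. The diagonal entries are at least $1+2|f(x_i)-b_L|$, as in Lemma 3. The top eigenvalue of a symmetric nonnegative matrix is monotone in its entries, which proves the lower bound. Theorem 4(b) and (c) give the matching upper bound as $\varepsilon\to0$. ∎

## B Proofs of the Robustness Results

### B.1 Proof of Theorem 7

**Upper bound.** By conditioning on $m$ and using concavity of the square root, we may assume that $m$ is fixed. Write

$$f=\text{const}+\sum_j\alpha_j\,\sigma(u_j\cdot Z-t_j),\qquad\|u_j\|=1.$$

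A neuron with activation $h$ and outgoing weight $a$ contributes $a^2\,\mathbb E[(1+\|x\|^2)\mathbf 1_{h>0}]+\mathbb Eh^2$ to $S-1$. The components of $x$ in $d-1$ directions orthogonal to its weight vector are independent of $h$, and each has second moment at least one. The contribution is therefore at least $\mathbb E[da^2\mathbf 1_{h>0}+h^2]\ge2\sqrt d\,|a|\,\mathbb Eh$. Summing gives $T\ge2\sqrt d\,\mathbb E|f-b_2|$ and

$$\sqrt d\sum_j|\alpha_j|\Psi(t_j)\le T,\qquad\Psi(t):=\mathbb E\,\sigma(Z_1-t). \tag{5}$$

This is a weighted variation bound of the kind used by Mulayoff et al. (2021) and Nacson et al. (2023).

We pass to a slightly narrower Gaussian. Let $\beta=1/(2\sqrt d)$ and $\nu=N(0,I_d/(1+\beta))$. The density of $N(0,I_d)$ with respect to $\nu$ has second moment $(1-\beta^2)^{-d/2}\le2$ under $\nu$. By Cauchy–Schwarz, every event satisfies

$$\Pr[Z\in E]\le\sqrt{2\nu(E)}. \tag{6}$$

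Let $\phi$ be the standard normal density, let $q$ be the one-dimensional marginal density of $\nu$, and put $\bar q(t)=\sup_{y\ge t-\rho}q(y)$. We claim that $\bar q(t)\le C\sqrt d\,\Psi(t)$. For $t\le1$, this holds because $\Psi(t)\ge\Psi(1)$. For $t>1$,

$$\Psi(t)=\phi(t)\int_0^\infty ye^{-ty-y^2/2}\,dy\ge\frac{c\,\phi(t)}{t^2},\qquad \bar q(t)=q(t-\rho)\le C\phi(t)\,e^{-\beta t^2/2+3\rho t/2}.$$

With $t=d^{1/4}y$ and $\rho\le d^{-1/4}$, the ratio is at most $C\sqrt d\,y^2e^{-y^2/4+3y/2}$, which proves the claim. By (5),

$$\sum_j|\alpha_j|\,\bar q(t_j)\le CT. \tag{7}$$

For almost every $Z$ and all $\|v\|\le\rho$,

$$|f(x+v)-f(x)-\nabla f(x)\cdot v|\le V(Z):=\sum_j|\alpha_j|\,\sigma\big(\rho-|u_j\cdot Z-t_j|\big),$$

and (7) gives $\mathbb E_\nu V\le C\rho^2T$.

To control the gradient, let $g=\gamma^{-1}\arctan(f/\gamma)$. On each line in direction $u_j$, integration by parts gives

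$$\Big|\int_{t_j}^\infty g'q\Big|\le\|g\|_\infty\Big(q(t_j)+\int_{t_j}^\infty|q'|\Big)\le\frac\pi\gamma\,\bar q(t_j).$$

Hence

$$\mathbb E_\nu\frac{\|\nabla f\|^2}{\gamma^2+f^2}=\mathbb E_\nu[\nabla f\cdot\nabla g]=\sum_j\alpha_j\,\mathbb E_\nu\big[\mathbf 1_{u_j\cdot Z>t_j}\,\partial_{u_j}g\big]\le\frac{CT}\gamma .$$

A flip changes $f$ by at least $|f(x)|\ge\gamma$. It therefore requires either $V\ge\gamma/2$ or $\rho\|\nabla f\|\ge|f|/2$. In the second case, $\|\nabla f\|^2/(\gamma^2+f^2)\ge1/(8\rho^2)$. By Markov's inequality, the flip event has $\nu$-measure at most $C\rho^2T/\gamma$. Now apply (6).

**Lower bound.** We adapt the random polytope of Nazarov (2003). Let $\zeta$ be a triangle wave with range $[-2\gamma,2\gamma]$ and $N$ full periods on $[0,1]$, extended continuously by zero. It is a sum of $O(N)$ terms $a\,\sigma(\cdot-y)$ with $y\in[0,1]$ and $|a|\le C\gamma N$. It satisfies $|\zeta|\ge\gamma$ on half of $[0,1]$. Put $t=d^{1/4}$ and $p=\phi(t)/t$. For unit vectors $u_1,\dots,u_n$, let

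$$f(x)=\sum_{j=1}^n\zeta\big(t(u_j\cdot x-t)\big).$$

Each neuron has threshold at least $t$ and coefficient at most $C\gamma Nt$ in absolute value. Gaussian tail bounds give

$$\mathbb E[(1+\|x\|^2)\mathbf 1_{x_1>t}]\le Cdp,\qquad\mathbb E\,\sigma(x_1-t)^2\le2p/t^2 .$$

Rescale each neuron to balance its two contributions to $S$. It then contributes at most $C\gamma N\sqrt d\,p$, so $S\le1+C\gamma N^2\sqrt d\,np$.

Suppose $d$ exceeds a large absolute constant, and draw the $u_j$ independently and uniformly from the sphere. Fix $x$ with $|\|x\|^2-d|\le\sqrt d$; such $x$ have probability at least $1/4$. Up to constant factors, $u_j\cdot x$ has density $(1-y^2/\|x\|^2)_+^{(d-3)/2}$. This is at most $\exp(-(1-Cd^{-1/2})y^2/2)$ everywhere, and at least $ce^{-y^2/2}$ on $[0,2t]$. Thus, for absolute constants $C_1$ and $c_1$,

$$\Pr[u_j\cdot x>t-1/t]\le C_1p,\qquad\Pr\big[|\zeta(t(u_j\cdot x-t))|\ge\gamma\big]\ge c_1p .$$

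Take $n=\lfloor1/(2C_1p)\rfloor$. With probability at least $nc_1p/2\ge c$, one index has $|\zeta|\ge\gamma$ and all others have $u_j\cdot x\le t-1/t$. Moving at most $1/(Nt)$ along the distinguished direction then changes the sign of its term and leaves the others zero. Averaging over $x$ shows that some choice of directions has $\operatorname{Adv}(1/(Nt))\ge c$. For bounded $d$, the choice $n=1$ gives the same conclusion.

In both cases $np\le C$. Taking $N$ of order $\sqrt{T/(\gamma\sqrt d)}$ completes the proof. ∎

### B.2 Two Facts About the First Layer

For $B>0$, the set $\mathcal C_B=\{x:\|h_1(x)\|\le B\}$ is closed and convex. By the theorem of Ball (1993), in the form used by Bentkus (2003), every convex set $\mathcal C\subset\mathbb R^d$ satisfies

$$\Pr[\operatorname{dist}(Z,\partial\mathcal C)\le t]\le Cd^{1/4}t\qquad\text{for all }t>0. \tag{8}$$

Conditioning on $m$ gives the same bound with $x$ in place of $Z$.

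**Lemma 11.** Let $\xi\ne x$, $e=(\xi-x)/\|\xi-x\|$ and $R>0$. Suppose that $x-Re$ and $\xi+Re$ lie in $\mathcal C_B$. Let $\Delta$ equal $W_1(\xi-x)$ on the first-layer neurons that are active somewhere on $[x,\xi]$, and zero on the others. Then

$$\|\Delta\|\le\frac{\sqrt2\,B\,\|\xi-x\|}{R},\qquad|f(\xi)-f(x)|\le\|\Delta\|\int_0^1\sqrt{s_\theta(x+t(\xi-x))}\,dt .$$

*Proof.* A neuron with weight vector $w_j$ that is active somewhere on the segment has activation at least $R|w_j\cdot e|$ at one of the two outer points. Summing squares gives the first bound.

Along the segment, every pre-activation is piecewise affine. Outside finitely many $t$ it is therefore nonzero or locally zero, and the chain rule holds with $\sigma'(0)=0$. The derivative of $f$ in $t$ is then $\delta_1\Delta$, and $\|\delta_1\|^2\le s_\theta$ by (1). ∎

### B.3 Proof of Theorem 8

Let $G\ge1$, and put

$$B=G(2G/\gamma)^{L-2},\qquad R=2BG\rho/\gamma,\qquad\text{so that}\quad\rho\le R\le\tfrac12\rho(2G/\gamma)^L .$$

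We first show that any point with $s_\theta\le G^2$ and $|f-b_L|\ge\gamma/2$ lies in $\mathcal C_B$. Without deep biases, $f-b_L=\delta_lh_l$ for $2\le l\le L-1$, so $\|\delta_l\|\|h_l\|\ge\gamma/2$. By (1), $\|h_{l-1}\|\|\delta_l\|\le G$. Hence $\|h_{l-1}\|\le(2G/\gamma)\|h_l\|$. Since $\|h_{L-1}\|\le G$, we get $\|h_1\|\le B$.

Now suppose that $\xi$ flips $x$, that $\|\xi-x\|\le\rho$, and that $\sqrt{s_\theta}$ is at most $G$ at both endpoints and on average over $[x,\xi]$. One endpoint has $|f-b_L|\ge\gamma/2$, and so lies in $\mathcal C_B$. With $e$ as in Lemma 11, consider the segment $I=[x-2Re,x+2Re]$. If $I$ were contained in $\mathcal C_B$, the lemma would give

$$|f(\xi)-f(x)|\le\sqrt2\,B\rho G/R<\gamma,$$

which is impossible. So $I$ meets both $\mathcal C_B$ and its complement. In particular, $\operatorname{dist}(x,\partial\mathcal C_B)\le2R$, and (8) proves (b).

For (a), set $G=\frac\gamma2\rho^{-1/(L+1)}$. If $G<1$, the claimed bound exceeds one, because $S\ge1$. Otherwise $\rho<1$. Fix $v\ne0$ with $\|v\|\le\rho$, and let $\xi=x+v$. For $t\in[0,1]$, a Gaussian change of measure and Cauchy–Schwarz give

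$$\mathbb E\sqrt{s_\theta(x+tv)}=\mathbb E\Big[\sqrt{s_\theta(x)}\,\exp\big(tv\cdot Z-t^2\|v\|^2/2\big)\Big]\le2\sqrt S .$$

By Markov's inequality, the probability that any of the three conditions on $\sqrt{s_\theta}$ fails is at most $6\sqrt S/G$.

If they all hold, a flip requires $x$ to lie within $2R$ of an endpoint of the interval $\mathcal C_B\cap(x+\mathbb Rv)$. Condition on $m$ and on the component of $Z$ orthogonal to $v$. There are at most two endpoints, so this event has probability at most $8R/\sqrt{2\pi}\le4R$. Altogether,

$$\operatorname{Obl}(\rho)\le\frac{6\sqrt S}G+2\rho\Big(\frac{2G}\gamma\Big)^L\le\frac{14\sqrt S}\gamma\,\rho^{1/(L+1)}.\qquad∎$$

### B.4 Proof of Proposition 9

Choose a ball of probability at least $1-\varepsilon$. Choose finitely many distinct points $p$, each marked with a sign, so that every point of the ball is within $\rho$ of a point of each sign. Choose $a_p$ so that $f_\theta(p)+a_p$ equals the sign of $p$.

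For small $\alpha>0$, add a parallel branch for each $p$. Its first layer consists of the neurons $\alpha^{1/4}\sigma(\pm(x_i-p_i))$. Its second layer computes the spike $\sigma(1-\|x-p\|_1/\alpha)$. Each later hidden layer applies $h\mapsto\sigma(h-\alpha)$, and the result enters the output with weight $a_p$. The subtraction keeps the new neurons regular almost everywhere. It needs no deep biases, since a neuron of constant value $\alpha$ can be created in layer two and copied forward.

For small $\alpha$, the spikes are disjoint and the new function has the prescribed sign at each $p$. The density of $x$ is bounded, so the spikes have total probability $O(\alpha^d)$.

Outside the spikes, the function is unchanged and every new neuron has $\delta=0$. The new activations have squared norm $O(\alpha^{1/2}(1+\|x\|^2))$, and the original $\delta_l$ are bounded. Inside the spikes, all activations and derivatives are $O(1)$, except that $\|\delta_1\|=O(\alpha^{-5/4})$. By (1),

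$$S(\theta')-S(\theta)=O(\alpha^{1/2}+\alpha^{d-5/2}),$$

which tends to zero with $\alpha$ because $d\ge3$. ∎

### B.5 Proof of Theorem 10

Put $\eta=\gamma/(2L)$ and $B=\eta\,r^{1-L}$. For $2\le l\le L-1$, let $o_l$ be the output obtained by setting $h_l=0$ and applying the later layers.

We first show that if the network is $r$-flat at $x^*$ and $|f(x^*)-o_l|>\eta$ for all these $l$, then $x^*\in\mathcal C_B$. We may assume $h_1(x^*)\ne0$, and we perturb layers $2,\dots,L$ in turn. Suppose that the layers before $l\le L-1$ now produce an activation $h'$ with $\|h'\|\ge r^{l-2}\|h_1(x^*)\|$. Some neuron of layer $l$ is active, since otherwise the output would be $o_l$, contradicting flatness. Adding $rh'/\|h'\|$ to its weights raises its activation to at least $r\|h'\|$.

At the output layer, the same perturbation with a suitable sign puts the output at distance at least $r^{L-1}\|h_1(x^*)\|$ from $f(x^*)$. By flatness this distance is at most $\eta$, so $x^*\in\mathcal C_B$.

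Now suppose that $\xi$ flips $x$, that $\|\xi-x\|\le\rho$, and that the network is $r$-flat on $[x,\xi]$. The values of $f$ on this segment cover an interval of length $\gamma$, whereas the intervals $[o_l-\eta,o_l+\eta]$ have total length less than $\gamma$. The segment therefore meets $\mathcal C_B$.

Let $R=\sqrt2\,B\rho/r$, and suppose that $\operatorname{dist}(x,\partial\mathcal C_B)>R+\rho$. Then the ball of radius $R+\rho$ around $x$ lies in $\mathcal C_B$, and Lemma 11 gives $\|\Delta\|\le r$. Adding $\Delta$ to $b_1$ turns $h_1(x)$ into $h_1(\xi)$, and hence $f(x)$ into $f(\xi)$. This contradicts flatness at $x$. Therefore

$$\operatorname{dist}(x,\partial\mathcal C_B)\le R+\rho\le\rho\,(1+r^{-L}),$$

and (8) completes the proof. ∎
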